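# Sharp Partial Counterfactual Identification of Continuous Outcomes from the Timing of the Latent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the exact value of a continuous outcome, what would the outcome have been under another treatment? Melnychuk, Frauen and Feuerriegel showed that this query has non-informative bounds when the latent noise is multi-dimensional, and proposed to restrict the curvature of level sets. We show that the timing of the noise can give informative and sharp bounds, with no restriction on curvature or latent dimension. Our sensitivity model limits how fast the factual outcome becomes predictable. Under this model, we determine the sharp bounds for bounded outcomes and every law of the trajectory in the counterfactual arm. They are integrals of optimal stopping values. For uniformly elliptic diffusions with bounded Lipschitz coefficients, an integral test decides exactly when they are informative. If both arms are such diffusions and have no hidden memory, the test is always passed and no sensitivity parameter is needed. If both are Brownian, the sharp bounds have a closed form: a factual normal score $z'$ is replaced by $\pm\sqrt{z'^2+\chi^2_2}$. Finally, for Markovian structural causal models that generate a Gaussian walk with $n$ steps, we find the limiting sharp bounds along shrinking measurement windows. They become non-informative only when the number of recorded digits grows faster than $n$.

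## 1 Introduction

A patient ends a course of therapy with a certain blood pressure. What would it have been under the other drug? The corresponding query is the expected counterfactual outcome of the [un]treated, $\mathbb E(Y_a\mid a',y')$, abbreviated ECOU [ECOT]. It depends on the joint law of two potential outcomes, so no experiment identifies it.

Existing approaches follow two routes. (1) They assume a monotone mechanism with scalar noise, which gives *point identification* [2]. (2) They allow richer noise and aim at *partial identification*. For the second route, Melnychuk et al. [1] proved a strong negative result: with two or more latent dimensions, the ignorance interval is the whole support of $Y_a$, even for smooth mechanisms. They proposed a bound on the curvature of the level sets and approximated the resulting interval with a generative model. That curvature refers to unobserved coordinates, and sharp bounds were not derived.

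In this paper, we use a different feature of the problem. Many outcomes build up over time, and a mechanism cannot depend on noise that has not yet arrived. The proof in [1] places extreme counterfactual values around the factual level set. In a sequential model, this requires knowing *early* that the factual outcome will be close to $y'$, while the counterfactual outcome still has time to move. We determine exactly how much this obstruction identifies.

Our **main contributions** are:

1. We introduce a *Timing Sensitivity Model* (TSM) and derive its sharp bounds for bounded outcomes and an arbitrary trajectory law in the counterfactual arm (Theorem 1).
2. For uniformly elliptic diffusions with bounded Lipschitz coefficients, we give a necessary and sufficient condition for informative bounds (Theorem 2). It holds automatically if both arms are of this type and have no hidden memory (Corollary 1).
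3. For Brownian trajectories, we obtain sharp closed-form bounds on the whole counterfactual distribution (Theorems 3 and 4).
4. For finite Markovian structural causal models (SCMs) that generate symmetric random walks, we recover the same formula in the limit, under density and tail conditions. For Gaussian steps, we find the exact transition to non-informative bounds (Theorem 5).

## 2 Related Work

**(1) Point counterfactual identification** rests on monotone or transport-based mechanisms [2, 3], or on a specified dependence between the two worlds [4].

**(2) Partial counterfactual identification** is well developed for discrete outcomes [5], including sequential models [6, 7]. Zhou and Sun [7] name continuous responses and incomplete factual records as remaining extensions. For continuous outcomes, the marginals bound the distribution of the treatment effect [8], but not the ECOU [1]. Informative conditional bounds follow from cross-world assumptions such as stochastic monotonicity [9]. Sharp bounds under a bounded likelihood ratio are tail averages [10]. This last result does not apply to the posterior of the full noise, which is singular with respect to the prior.

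**(3) Mathematical tools.** Our models without hidden memory induce bicausal couplings, which are characterized for diffusions in [11, 12]. The integrability of the Brownian bridge drift is central to the enlargement of filtrations [13], which is linked to causal transport in [14]. Our proof of Theorem 1 adapts three classical ideas: the max-flow min-cut proof of Frostman's lemma [15], simultaneously optimal flows to nested sinks [16], and the multiplicative decomposition in optimal stopping [17]. The extremal Brownian mechanism is Lévy's transform, and the Rayleigh law of the local time of a Brownian bridge is classical [18].

**Research gap.** We know of no earlier result that derives informative bounds on the ECOU of a continuous outcome from the timing of the noise, or that determines such bounds sharply.

## 3 Partial Counterfactual Identification with Sequential Noise

### 3.1 Preliminaries

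**Notation.** The factual treatment is $a'$ and the counterfactual treatment is $a$. We write $\varphi_v$ for the $N(0,v)$ density, $\varphi=\varphi_1$, and $\Phi$ for the standard normal distribution function. The variable $R$ is standard Rayleigh: $\mathbb P(R>r)=e^{-r^2/2}$ for $r\ge0$, so that $R^2\sim\chi^2_2$. We set $\operatorname{sgn}0=1$. Filtrations contain the null sets.

**Definition 1 (Sequential SCM).** A sequential SCM consists of a probability space of latent noise with a filtration $(\mathcal F_t)_{t\in[0,1]}$, and a treatment $A\in\{0,1\}$ independent of the noise. For each treatment $a$, the noise determines an adapted càdlàg trajectory $X^a$ in $\mathbb R^m$ and a real outcome $Y_a$.

The SCM has *no hidden memory* if, in each arm and for each $t$, the conditional law of $(X^a,Y_a)$ given $\mathcal F_t$ equals its conditional law given $(X^a_s)_{s\le t}$.

The latent space is arbitrary. With finitely many time steps, the absence of hidden memory follows from Markovianity, that is, from independent noise for different variables. We assume it only where stated.

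The law $\mathbb P_a$ of $(X^a,Y_a)$ is identified from the units with $A=a$. We write $(X,Y)$ for the canonical pair under $\mathbb P_a$ and $\mathcal G_t=\sigma(X_s:s\le t)$. Unless stated otherwise, $Y_a$ is bounded, and $l_a,u_a$ are the endpoints of its support.

### 3.2 Counterfactual Non-Identifiability

**Example 1.** Let $W$ be a Brownian motion and $X^{a'}=W$. In both arms, let the outcome be $\Phi$ of the final state, so that it is uniform. Consider
$$X^a=W,\qquad X^a=-W,\qquad X^a=\int_0^\cdot\operatorname{sgn}(-W_t)\,dW_t .$$
These SCMs have the same observational law, trajectories included, and no hidden memory. At $y'=1/2$, the first two have ECOU $1/2$. The third has ECOU $1/2+2^{-3/2}\approx0.854$. Theorem 4 proves this and shows that no SCM with these trajectory laws and no hidden memory exceeds that value.

### 3.3 Partial Counterfactual Identification

Throughout, $Y_{a'}$ is atomless and $y'$ lies in its support. Put
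$$\mathcal E_\varepsilon=\{|Y_{a'}-y'|\le\varepsilon\},\qquad Q_\varepsilon=\mathbb E(Y_a\mid\mathcal E_\varepsilon).$$
By differentiation of measures, $\lim_{\varepsilon\downarrow0}Q_\varepsilon$ is the ECOU for almost every $y'$.

**Definition 2 (Sharp bounds).** The sharp bounds over a class of SCMs are
$$\underline Q=\inf_{\mathcal M}\ \liminf_{\varepsilon\downarrow0}Q_\varepsilon,\qquad \overline Q=\sup_{\mathcal M}\ \limsup_{\varepsilon\downarrow0}Q_\varepsilon .$$
They are *informative* if $l_a<\underline Q$ and $\overline Q<u_a$.

## 4 Timing Sensitivity Model

An *envelope* is a continuous nondecreasing function $H:[0,1)\to[1,\infty)$ with $H(t)\to\infty$ as $t\uparrow1$.

**Assumption H.** For every $\eta>0$ and all sufficiently small $\varepsilon$,
$$\mathbb P(\mathcal E_\varepsilon\mid\mathcal F_t)\le(1+\eta)\,H(t)\,\mathbb P(\mathcal E_\varepsilon)\quad\text{a.s., for all }t<1 .$$

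In words, the noise up to time $t$ makes the observed outcome at most $H(t)$ times more likely than it was beforehand. The assumption involves only the factual mechanism and uses no latent coordinates. Since $H$ diverges, the posterior may still concentrate on a level set.

The TSM is the class $\mathfrak S(H)$ of sequential SCMs that reproduce $\mathbb P_a$, reproduce the law of $Y_{a'}$, and satisfy Assumption H.

**Definition 3 (Stopping capacity).** For an event $D$ determined by $(X,Y)$, let
$$c_H(D)=\min\Big\{1,\ \inf_\tau\mathbb E_a\big[H(\tau);\,\tau<1\big]\Big\}.$$
The infimum is over all $(\mathcal G_t)$-stopping times $\tau$ with $\tau<1$ almost surely on $D$.

One can read $\tau$ as an alarm that must ring before time 1 whenever $D$ occurs, and that costs $H(t)$ if it rings at time $t$. Let also
$$\mathcal L_H=\{L\ge0:\ \mathbb E_aL=1,\ \ \mathbb E_a(L\mid\mathcal G_t)\le H(t)\text{ for all }t<1\}.$$

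**Theorem 1 (Sharp bounds under the TSM).** *For every law $\mathbb P_a$ with a bounded outcome and every envelope $H$, the sharp bounds over $\mathfrak S(H)$ are*
$$\overline Q=l_a+\int_{l_a}^{u_a}c_H(Y>y)\,dy=\sup_{L\in\mathcal L_H}\mathbb E_a(LY),$$
$$\underline Q=u_a-\int_{l_a}^{u_a}c_H(Y<y)\,dy=\inf_{L\in\mathcal L_H}\mathbb E_a(LY).$$
*Every value in $[\underline Q,\overline Q]$ equals $\lim Q_\varepsilon$ for some SCM in $\mathfrak S(H)$. Moreover, every SCM in the class satisfies*
$$\limsup_{\varepsilon\downarrow0}\mathbb P(Y_a>y\mid\mathcal E_\varepsilon)\le c_H(Y>y),$$
*and a single SCM attains this bound, as a limit, at all but countably many $y$. The same holds for the events $\{Y<y\}$.*

All proofs are in Appendix A.

Theorem 1 turns an optimization over all latent spaces and mechanisms into optimal stopping for one observed arm. The trajectory may be multivariate, non-Markov or discontinuous. If it is constant and nonrandom, every event of positive probability has capacity one, and we recover the interval $[l_a,u_a]$ of [1].

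Call an arm *elliptic* if it has the form
$$dX_t=b(t,X_t)\,dt+\Sigma(t,X_t)\,dB_t,\qquad Y=g(S_1).$$
Here $X_0\in\mathbb R^m$ is fixed, $b$ and $\Sigma$ are bounded and Lipschitz, and $\Sigma\Sigma^\top$ is uniformly positive definite. The process $S$ is the first coordinate of $X$, and $g$ is an increasing homeomorphism from $\mathbb R$ onto a bounded open interval.

**Theorem 2 (Exact condition for informative bounds).** *Let arm $a$ be elliptic. If*
$$\int_0^1\sqrt{\frac{\log H(t)}{1-t}}\,dt<\infty,\tag{1}$$
*then the bounds over $\mathfrak S(H)$ are informative. Otherwise $\underline Q=l_a$ and $\overline Q=u_a$.*

The condition is weak. For example, $H(t)=\exp((1-t)^{-\beta})$ with $\beta>0$ satisfies it exactly when $\beta<1$.

**Corollary 1 (Informative bounds without a sensitivity parameter).** *Fix elliptic laws for both arms, and let $y'$ be interior to the factual support. There is $\Lambda<\infty$, determined by the factual law and $y'$, such that every compatible SCM without hidden memory satisfies Assumption H with $H(t)=\Lambda/\sqrt{1-t}$. Hence the bounds over all these SCMs are informative.*

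## 5 Closed-Form Bounds

For the envelope of Corollary 1 and a Brownian counterfactual arm, the stopping problem has an explicit solution.

**Theorem 3 (Closed form under the TSM).** *In arm $a$, let $X_t=X_0+sB_t$, where $s>0$ and the real variable $X_0$ has any law and is independent of the Brownian motion $B$. Let $Y=g(X_1)$ with $g$ bounded, continuous and strictly increasing. Let $H(t)=\Lambda/\sqrt{1-t}$ with $\Lambda\ge1$. Then, with $R$ independent of $X_0$,*
$$c_H(X_1>z)=\min\{1,\ \Lambda\,\mathbb P(X_0+sR>z)\}.$$
*Consequently,*
$$\overline Q=\mathbb E\big[g(X_0+sR)\mid X_0+sR>q_+\big],\qquad \underline Q=\mathbb E\big[g(X_0-sR)\mid X_0-sR<q_-\big],$$
*where $q_\pm\in[-\infty,\infty]$ give the conditioning events probability $1/\Lambda$.*

A constant likelihood ratio bound $\Lambda$ would give tail averages of $g(X_0+sB_1)$. The whole cost of allowing the ratio to diverge at this rate is that $B_1$ is replaced by $\pm R$.

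The TSM uses only part of the factual information. For two Brownian arms, nothing is lost by this.

**Theorem 4 (Sharp bounds for two Brownian arms).** *Consider all SCMs without hidden memory in which both trajectories are standard Brownian motions. Let the outcomes be $g_a(X^a_1)$ and $g_{a'}(X^{a'}_1)$, for given $C^1$ links with positive derivative. Put $z'=g_{a'}^{-1}(y')$ and*
$$Z=\sqrt{z'^2+R^2}.$$
*As $\varepsilon\downarrow0$, the conditional law of $X^a_1$ given $\mathcal E_\varepsilon$ is asymptotically bounded, in the stochastic order, by the laws of $-Z$ and $Z$. Both are attained as limits. In particular, for bounded $g_a$,*
$$\underline Q=\mathbb E\,g_a(-Z),\qquad \overline Q=\mathbb E\,g_a(Z).$$

This model fits any two outcome laws with continuous positive densities on open intervals, through $g_a=\mathbb F_a^{-1}\circ\Phi$, where $\mathbb F_a$ is the distribution function. The bounds then need only the data used in [1]. Monotone mechanisms with scalar noise give $g_a(\pm z')$. Arbitrary sequential mechanisms add exactly a $\chi^2_2$ variable to the squared score.

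The next two corollaries allow unbounded outcomes. The first needs no Gaussian assumption.

**Corollary 2 (Bounded volatility).** *Let Assumption H hold with $H(t)=\Lambda/\sqrt{1-t}$. Suppose that $M_t=\mathbb E_a(Y\mid\mathcal G_t)$ is continuous on $[0,1]$, with $M_0=\mathbb E_aY$, $M_1=Y$ and $d\langle M\rangle_t\le s^2dt$. Then, with $\zeta=\sqrt{2\log\Lambda}$,*
$$\limsup_{\varepsilon\downarrow0}|Q_\varepsilon-\mathbb EY_a|\le s\Big(\zeta+\frac{1-\Phi(\zeta)}{\varphi(\zeta)}\Big).$$
*For every $s>0$ and $\Lambda\ge1$, some SCM attains equality.*

**Corollary 3 (Probability of a lower outcome).** *In Theorem 4, let $g_{a'}(x)=x$ and $g_a(x)=x+\Delta$ with $\Delta>0$. Let $p_a,p_{a'}$ be the outcome densities. The sharp upper bound on $\mathbb P(Y_a<y'\mid a',y')$ is $\min\{1,\,p_a(y')/p_{a'}(y')\}$.*

This is a continuous analogue of the excess risk ratio bound [5], with densities in place of risks.

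## 6 Finite Markovian SCMs

We now show that Theorem 4 also describes ordinary Markovian SCMs with many mediators. Let
$$X_0=0,\qquad X_k=f_k(A,X_1,\dots,X_{k-1},U_k)\quad(1\le k\le n),\qquad Y=g_A(X_n).$$
The variables $A,U_1,\dots,U_n$ are independent, each $U_k$ has arbitrary dimension, and each $f_k$ is merely measurable. The links are bounded, continuous and strictly increasing.

Suppose that in each arm the observed increments are i.i.d. copies of $\xi/\sqrt n$, where $\xi$ is symmetric, has variance one and has a bounded density. Let $\underline Q_n,\overline Q_n$ be the infimum and supremum of
$$\mathbb E\big(Y_a\ \big|\ |X^{a'}_n-z'|\le\varepsilon_n\big)$$
over all such SCMs, where $0<\varepsilon_n\to0$.

**Theorem 5 (Limit of the sharp bounds).** *With $Z=\sqrt{z'^2+R^2}$, we have*
$$\overline Q_n\to\mathbb E\,g_a(Z+\theta),\qquad \underline Q_n\to\mathbb E\,g_a(-Z-\theta)$$
*in each of the following cases:*

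1. *$\theta=0$, if $\mathbb P(|\xi|>\eta\sqrt n)=o(\varepsilon_n)$ for every $\eta>0$. For bounded $\xi$, this covers every sequence $\varepsilon_n$.*
2. *$\theta=\sqrt{2\lambda}$, if $\xi$ is Gaussian and $n^{-1}\log(1/\varepsilon_n)\to\lambda\in[0,\infty]$.*

At $\lambda=\infty$ the limit is the whole support, as in [1]. At any subexponential precision it is the interval of Theorem 4.

## 7 Discussion

Multi-dimensional latent noise does not by itself make the ECOU uninformative. When the noise arrives gradually, informative bounds can follow from conditions on each arm separately.

**Limitations.** Our assumption differs from the curvature assumption of [1], and we do not compute the bounds of that model. Theorem 1 needs the trajectory law of the counterfactual arm, either observed or postulated. It is sharp given the factual outcome law and the envelope. If the full factual trajectory law is also known, it remains valid, but we prove sharpness only in the setting of Theorem 4. The intervals always contain $\mathbb EY_a$, because independent worlds are allowed. We condition on the final factual outcome only, and we do not treat estimation error.

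## References

[1] V. Melnychuk, D. Frauen, S. Feuerriegel. Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. NeurIPS, 2023.

[2] A. Nasr-Esfahany, M. Alizadeh, D. Shah. Counterfactual identifiability of bijective causal models. ICML, 2023.

[3] F. De Sousa Ribeiro, A. Santhirasekaram, B. Glocker. Counterfactual identifiability via dynamic optimal transport. arXiv:2510.08294.

[4] J. Bodik. Retrospective counterfactual prediction by conditioning on the factual outcome: a cross-world approach. arXiv:2603.27320.

[5] J. Tian, J. Pearl. Probabilities of causation: bounds and identification. Ann. Math. Artif. Intell., 2000.

[6] J. Lally, M. Kazemi, N. Paoletti. Robust counterfactuals for Markov decision processes under statistical and causal uncertainties. arXiv:2610.20210.

[7] L. Zhou, X. Sun. Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.

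[8] Y. Fan, S. S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. Econometric Theory, 2010.

[9] B. Frandsen, L. Lefgren. Partial identification of the distribution of treatment effects with an application to the Knowledge is Power Program (KIPP). Quantitative Economics, 2021.

[10] J. Dorn, K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. JASA, 2023.

[11] J. Backhoff-Veraguas, S. Källblad, B. A. Robinson. Adapted Wasserstein distance between the laws of SDEs. arXiv:2209.03243.

[12] R. Cont, F. R. Lim. Causal transport on path space. arXiv:2412.02948.

[13] T. Jeulin, M. Yor. Inégalité de Hardy, semimartingales, et faux-amis. Séminaire de Probabilités XIII, 1979.

[14] B. Acciaio, J. Backhoff-Veraguas, A. Zalashko. Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization. Stoch. Proc. Appl., 2020.

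[15] P. Mörters, Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

[16] N. Megiddo. Optimal flows in networks with multiple sources and sinks. Math. Programming, 1974.

[17] F. Jamshidian. The duality of optimal exercise and domineering claims. Stochastics, 2007.

[18] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 1999.

[19] D. G. Aronson. Non-negative solutions of linear parabolic equations. Ann. Scuola Norm. Sup. Pisa, 1968.

[20] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

## Appendix A: Proofs

### A.1 Sharp bounds under the TSM

For $\eta>0$, an *$\eta$-grid* is a sequence $0=t_0<t_1<\cdots\uparrow1$ with $H(t_{k+1})\le(1+\eta)H(t_k)$. One exists because $H$ is continuous.

**Lemma 1 (Cuts).** *In any filtration, let $L\ge0$ satisfy $\mathbb E(L\mid\mathcal F_t)\le H(t)$ for all $t<1$. Then $\mathbb E[L;\tau<1]\le\mathbb E[H(\tau);\tau<1]$ for every stopping time $\tau$.*

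*Proof.* Take an $\eta$-grid. Let $A_0=\{\tau=0\}$ and $A_k=\{t_{k-1}<\tau\le t_k\}$. Since $A_k\in\mathcal F_{t_k}$,
$$\mathbb E[L;A_k]\le H(t_k)\,\mathbb P(A_k)\le(1+\eta)\,\mathbb E[H(\tau);A_k].$$
Sum over $k$ and let $\eta\downarrow0$. ∎

**Lemma 2 (Simultaneous flows).** *For events $D_1\supset\dots\supset D_m$ and $\eta>0$, there is a bounded $L\in\mathcal L_H$ with $\mathbb E_a[L;D_j]\ge c_H(D_j)-2\eta$ for all $j$.*

*Proof.* We work under $\mathbb P_a$ and fix an $\eta$-grid. Let $\mathbb E_k$ denote conditional expectation given $\mathcal G_{t_k}$, and let $\mathbb E_{-1}=\mathbb E$. Set
$$h_{-1}=1,\qquad h_0=H(0),\qquad h_k=H(t_{k-1})\quad(k\ge1).$$
Then $h_k$ is nondecreasing, $h_k\to\infty$, and $H(t_k)\le(1+\eta)h_k$.

*Step 1: one event.* For an event $D$ and $n\ge0$, put $V^n_k(D)=h_n\mathbb E_k\mathbf 1_D$ for $k\ge n$. For $-1\le k<n$, define recursively
$$V^n_k=\min\{h_k,\ \mathbb E_kV^n_{k+1}\}.\tag{2}$$
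Equation (2) also holds for $k\ge n$. By backward induction, $V^n_k$ increases with $n$ and with $D$. By monotone convergence, the limit $V_k=\lim_nV^n_k$ satisfies (2). We claim that
$$c_H(D)\le(1+\eta)\,V_{-1}(D).\tag{3}$$

This is clear if $V_{-1}=1$. Otherwise, let $\kappa$ be the first $k\ge0$ with $V_k=h_k$, or $\infty$ if there is none. Before $\kappa$ we have $V^n_k\le V_k<h_k$. By (2), both $V^n$ and $V$, stopped at $\kappa$, are nonnegative martingales.

The first martingale gives
$$1\ge V^n_{-1}\ge\mathbb E[V^n_n;\kappa>n]=h_n\,\mathbb P(D\cap\{\kappa>n\}).$$
Hence $\kappa<\infty$ almost surely on $D$. The second gives $V_{-1}\ge\mathbb E[h_\kappa;\kappa<\infty]$. So $\tau=t_\kappa$, with $t_\infty=1$, is admissible in Definition 3 and costs at most $(1+\eta)V_{-1}$. This proves (3).

*Step 2: nested events.* Let $D_0$ be the whole space and $D_{m+1}=\emptyset$. By (3), we can fix $n$ with $V^n_{-1}(D_j)\ge c_H(D_j)-2\eta$ for all $j$. Note that $V^n_k(D_0)=h_k$ for $k\le n$. For $0\le j\le m$, put
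$$\delta^j_k=V^n_k(D_j)-V^n_k(D_{j+1}).$$
The map $x\mapsto\min\{h_k,x\}$ is nondecreasing and 1-Lipschitz, so $0\le\delta^j_k\le\mathbb E_k\delta^j_{k+1}$. Define $r^j_k=\delta^j_k/\mathbb E_k\delta^j_{k+1}\in[0,1]$, with $0/0=0$, and
$$L^j=h_n\mathbf 1_{D_j\setminus D_{j+1}}\prod_{k=-1}^{n-1}r^j_k,\qquad L=\sum_{j=0}^mL^j .$$
Backward induction gives
$$\mathbb E_kL^j=\delta^j_k\prod_{-1\le i<k}r^j_i\qquad(-1\le k\le n).$$
Taking $k=-1$ and telescoping, we get $\mathbb E[L;D_j]=V^n_{-1}(D_j)$. In particular, $\mathbb EL=1$.

The same identity gives $\mathbb E_kL\le\sum_j\delta^j_k=h_k$ for $k\le n$. For $k>n$, the inequality $\mathbb E_kL\le h_k$ follows from $L\le h_n$. Finally, for $t\in[t_{k-1},t_k]$, the tower property gives $\mathbb E(L\mid\mathcal G_t)\le h_k\le H(t)$. ∎

**Lemma 3 (Realization).** *Let $L_1,L_2,\dots\in\mathcal L_H$ each be bounded. There is an SCM in $\mathfrak S(H)$ such that*
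$$\lim_{\varepsilon\downarrow0}\mathbb E(\psi(Y_a)\mid\mathcal E_\varepsilon)=\lim_{i\to\infty}\mathbb E_a(L_i\,\psi(Y))$$
*for every bounded measurable $\psi$ for which the right-hand limit exists.*

*Proof.* Draw $(X^a,Y_a)$ from $\mathbb P_a$, and let $\mathcal F_t=\mathcal G_t$ for $t<1$. Choose $1>v_1>v_2>\cdots\downarrow0$ with $\sum_iv_i\|L_i\|_\infty\le1$.

Using additional independent noise, draw $T\in(0,1]$ as follows. Given $(X^a,Y_a)$, it has density $L_i$ on $(v_{i+1},v_i]$, and its remaining mass is spread uniformly on $(v_1,1]$. Since $\mathbb E_aL_i=1$, the variable $T$ is uniform.

Let $Y'$ have the prescribed factual law, and put $G(\varepsilon)=\mathbb P(|Y'-y'|\le\varepsilon)$. This function is continuous, so $G(|Y'-y'|)$ is uniform. With further independent noise, draw $Y_{a'}$ from the conditional law of $Y'$ given $G(|Y'-y'|)=T$. Then $Y_{a'}$ has the prescribed law, and $\mathcal E_\varepsilon=\{T\le G(\varepsilon)\}$ almost surely. Take $X^{a'}$ constant.

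For small $\varepsilon$, the ratio $\mathbb P(\mathcal E_\varepsilon\mid X^a,Y_a)/\mathbb P(\mathcal E_\varepsilon)$ is a convex combination of the $L_i$, with deterministic weights. This gives Assumption H. The smallest index in the combination tends to infinity as $\varepsilon\downarrow0$, which gives the limit. ∎

*Proof of Theorem 1.* A $(\mathcal G_t)$-stopping time, evaluated on $X^a$, is an $(\mathcal F_t)$-stopping time in every compatible SCM. Apply Lemma 1 to $\mathbf 1_{\mathcal E_\varepsilon}/((1+\eta)\mathbb P(\mathcal E_\varepsilon))$. For small $\varepsilon$ and all $y$, this gives
$$\mathbb P(Y_a>y\mid\mathcal E_\varepsilon)\le(1+\eta)\,c_H(Y>y).$$
Likewise, $\mathbb E_a[L;Y>y]\le c_H(Y>y)$ for $L\in\mathcal L_H$. Integrating over $y$ bounds both $\overline Q$ and $\sup_L\mathbb E_a(LY)$ by the stated integral expression.

Conversely, enumerate the rationals. Obtain $L_i$ from Lemma 2, with $\eta=1/i$ and the events $\{Y>y\}$ for the first $i$ rationals $y$. Then $\mathbb E_a[L_i;Y>y]\to c_H(Y>y)$ for rational $y$. By monotonicity, this convergence holds at every continuity point of $y\mapsto c_H(Y>y)$. Bounded convergence and Lemma 3 prove the attainment claims for the upper bound.

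The lower bound follows by replacing $Y$ with $-Y$. For intermediate values, apply Lemma 3 to convex combinations of the two extremal sequences. ∎

### A.2 Elliptic arms

We use Aronson's bounds [19]. For an elliptic arm, the transition density from $x$ to $x'$ over a time step $\delta\le1$ lies between
$$C^{-1}\delta^{-m/2}e^{-C|x-x'|^2/\delta}\quad\text{and}\quad C\delta^{-m/2}e^{-|x-x'|^2/(C\delta)}.$$
Positive constants $c,C$ may change from line to line.

*Proof of Theorem 2.* Let $t_j=1-2^{-j}$ and $N_j=2^{j/2}(S_{t_{j+1}}-S_{t_j})$. Given $\mathcal G_{t_j}$, the variable $N_j$ has a density between $C^{-1}e^{-Cx^2}$ and $Ce^{-x^2/C}$. Since $H$ is monotone, (1) is equivalent to $\sum_j2^{-j/2}\sqrt{\log H(t_j)}<\infty$.

*Convergent case.* For $L\in\mathcal L_H$, conditioning on $\mathcal G_{t_{j+1}}$ gives
$$\mathbb E_a[L;|N_j|>x]\le\min\{1,\ CH(t_{j+1})e^{-x^2/C}\}.$$
Integrating over $x$ and summing over $j\ge i$ yields
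$$\mathbb E_a\big(L\,|S_1-S_{t_i}|\big)\le C\sum_{j\ge i}2^{-j/2}\Big(1+\sqrt{\log H(t_{j+1})}\Big).\tag{4}$$
So $\mathbb E_a(L|S_1|)\le K$ for a finite $K$ independent of $L$. By Markov's inequality, $|S_1|\le2K$ with probability at least $1/2$ under $L\,d\mathbb P_a$. Theorem 1 now gives
$$l_a<\tfrac12\big(l_a+g(-2K)\big)\le\underline Q\le\overline Q\le\tfrac12\big(u_a+g(2K)\big)<u_a .$$

*Divergent case.* Let $\alpha_0=\log H(0)$ and $\alpha_j=\log(H(t_j)/H(t_{j-1}))$. Since $\sqrt{\log H(t_j)}\le\sum_{i\le j}\sqrt{\alpha_i}$, exchanging the sums shows that $\sum_j2^{-j/2}\sqrt{\alpha_j}=\infty$.

Let $A_j$ be the event that $N_j$ exceeds its conditional $(1-e^{-\alpha_j})$-quantile given $\mathcal G_{t_j}$. Put
$$L_n=\prod_{j=0}^ne^{\alpha_j}\mathbf 1_{A_j}.$$
Each factor has conditional mean one. For $t\in[t_j,t_{j+1}]$ we have $\mathbb E_a(L_n\mid\mathcal G_t)\le e^{\alpha_0+\dots+\alpha_j}\le H(t)$. Thus $L_n\in\mathcal L_H$.

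By the lower density bound, there is $\alpha_*$ such that $N_j\ge c\sqrt{\alpha_j}$ on $A_j$ whenever $\alpha_j\ge\alpha_*$. If $\alpha_j<\alpha_*$ or $j>n$, the upper density bound gives $\mathbb E_a(L_n|N_j|)\le Ce^{\alpha_*}$. Therefore, under $L_n\,d\mathbb P_a$,
$$S_1\ge c\sum_{j\le n,\ \alpha_j\ge\alpha_*}2^{-j/2}\sqrt{\alpha_j}\ -\ \Gamma_n,$$
where $\Gamma_n\ge0$ has uniformly bounded mean. The sum diverges, so $\mathbb E_a(L_nY)\to u_a$. Using lower quantiles gives $l_a$. Theorem 1 completes the proof. ∎

*Proof of Corollary 1.* The event $\mathcal E_\varepsilon$ says that the final first coordinate of $X^{a'}$ lies in an interval $J_\varepsilon$, which shrinks to a point. The absence of hidden memory and Aronson's bounds give
$$\mathbb P(\mathcal E_\varepsilon\mid\mathcal F_t)\le C|J_\varepsilon|/\sqrt{1-t},\qquad\mathbb P(\mathcal E_\varepsilon)\ge c|J_\varepsilon|.$$
Take $\Lambda=\max\{1,C/c\}$ and apply Theorem 2. ∎

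### A.3 Closed forms

Let $\tau_w$ be the time at which a standard Brownian motion $B$ first reaches $w\ge0$. Then
$$\mathbb E\big[(1-\tau_w)^{-1/2};\,\tau_w<1\big]=e^{-w^2/2}.\tag{5}$$
This is trivial for $w=0$. For $w>0$, insert the density $w(2\pi t^3)^{-1/2}e^{-w^2/(2t)}$ of $\tau_w$ and substitute $t=1/(1+u^2)$. The integral becomes $2w\,e^{-w^2/2}\int_0^\infty\varphi(wu)\,du=e^{-w^2/2}$.

*Proof of Theorem 3.* Stop when $X_t\ge z$ for the first time. On $\{X_1>z\}$, this happens before time 1. By (5), the cost is
$$\Lambda\,\mathbb E\,e^{-(z-X_0)_+^2/(2s^2)}=\Lambda\,\mathbb P(X_0+sR>z).$$
This bounds the capacity from above.

For the converse, let
$$b=(q_+-X_0)_+/s,\qquad K_t=\max\Big\{b,\max_{u\le t}B_u\Big\},\qquad\rho_t=K_t-B_t .$$
By Lévy's theorem [18, Ch. VI], $\rho$ is a reflecting Brownian motion started at $b$. Thus, given $\mathcal G_t$, the variable $\rho_1$ has the law of $|\rho_t+\sqrt{1-t}\,N|$ with $N$ standard normal. In particular,
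$$\mathbb P(\rho_1\le\varepsilon\mid\mathcal G_t)\le2\varepsilon\varphi(0)/\sqrt{1-t}.\tag{6}$$

For every real $w$, we claim that
$$\frac1{2\varepsilon}\,\mathbb P(K_1>w,\ \rho_1\le\varepsilon\mid X_0)\longrightarrow\varphi(\max\{b,w\}).$$
If $w<b$, the first condition is automatic and the limit is $\varphi(b)$. If $w\ge b$, then $\{K_1>w\}=\{\tau_w<1\}$ almost surely, and $\rho_{\tau_w}=0$. The strong Markov property, monotone convergence and (5) give the limit $\varphi(w)$.

By (6), dominated convergence applies when we average over $X_0$. We obtain
$$\frac{\mathbb P(\rho_1\le\varepsilon)}{2\varepsilon\varphi(0)}\to\mathbb E\,e^{-b^2/2}=\frac1\Lambda$$
and
$$\mathbb P(X_0+sK_1>z\mid\rho_1\le\varepsilon)\to\Lambda\,\mathbb P\big(X_0+sR>\max\{z,q_+\}\big).\tag{7}$$
On the conditioning event, $|X_0+sK_1-X_1|\le s\varepsilon$. The limit in (7) is continuous in $z$, so (7) also holds with $X_1$ in place of $X_0+sK_1$.

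By (6), the density $\mathbf 1\{\rho_1\le\varepsilon\}/\mathbb P(\rho_1\le\varepsilon)$ obeys the envelope $(1+o(1))H$. Lemma 1 therefore shows that $c_H(X_1>z)$ is at least the limit in (7), which is the claimed value. Theorem 1 and reflection give the two bounds. ∎

*Proof of Theorem 4.* Write $\mathcal E_\varepsilon=\{X^{a'}_1\in J_\varepsilon\}$. Without hidden memory,
$$\mathbb P(\mathcal E_\varepsilon\mid\mathcal F_t)\le|J_\varepsilon|\varphi(0)/\sqrt{1-t},\qquad\mathbb P(\mathcal E_\varepsilon)\sim|J_\varepsilon|\varphi(z').$$
So Assumption H holds with $H(t)=e^{z'^2/2}/\sqrt{1-t}$. Apply Theorem 3 with $X_0=0$, $s=1$ and $q_+=|z'|$. The law of $R$ given $R>|z'|$ is the law of $Z$, so $c_H(X_1>z)=\mathbb P(Z>z)$. Theorem 1 and reflection give the stochastic bounds.

For attainment, let the latent noise be a Brownian motion $W$, and set
$$X^{a'}=W,\qquad X^a=B=\int_0^\cdot\operatorname{sgn}(z'-W_t)\,dW_t .\tag{8}$$
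Both processes are Brownian motions in the filtration of $W$, so there is no hidden memory. Tanaka's formula and Skorokhod's lemma [18, Ch. VI] give
$$|W_t-z'|=\max\Big\{|z'|,\max_{u\le t}B_u\Big\}-B_t=\rho_t .$$
Since $g_{a'}$ is $C^1$ with positive derivative, $J_\varepsilon$ differs from an interval centered at $z'$ by a set of length $o(|J_\varepsilon|)$. Hence (7) shows that the conditional law of $B_1$ converges to that of $Z$. Taking $X^a=-B$ gives $-Z$. ∎

*Proof of Corollary 2.* Add an independent Brownian motion $\widetilde W$ to the filtration, which preserves Assumption H. With $v_t=d\langle M\rangle_t/dt$, the processes
$$B^\pm=\frac{M-M_0}{s}\pm\int_0^\cdot\sqrt{1-v_t/s^2}\;d\widetilde W_t$$
are Brownian motions in the filtration generated by $X^a$ and $\widetilde W$, by Lévy's characterization. Also $Y_a-\mathbb EY_a=s(B^+_1+B^-_1)/2$. For small $\varepsilon$, Lemma 1 and (5) give
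$$|\mathbb E(B^\pm_1\mid\mathcal E_\varepsilon)|\le\int_0^\infty\min\{1,(1+\eta)\Lambda e^{-z^2/2}\}\,dz .$$
As $\eta\downarrow0$, the integral tends to $\zeta+(1-\Phi(\zeta))/\varphi(\zeta)$.

For equality, take (8) with $z'=\zeta$ and $Y_a=sB_1$. The same tail bound gives uniform integrability, so $Q_\varepsilon\to s\,\mathbb EZ$, which is the stated value. ∎

*Proof of Corollary 3.* By Theorem 4, the sharp bound is $\mathbb P(Z>\Delta-y')$. This equals $1$ if $y'\ge\Delta/2$, and $\varphi(y'-\Delta)/\varphi(y')$ otherwise. ∎

### A.4 Finite Markovian SCMs

*Proof of Theorem 5.* By the symmetry of $\xi$, it suffices to treat $\overline Q_n$. Write $X'=X^{a'}$, $X=X^a$, $g=g_a$, $\mathcal F_k=\sigma(U_1,\dots,U_k)$ and $\mathcal E=\{|X'_n-z'|\le\varepsilon_n\}$. Since $U_k$ is independent of $\mathcal F_{k-1}$, the $k$-th increment of each walk has its observed law given $\mathcal F_{k-1}$. It is thus independent of $\mathcal F_{k-1}$. Note that $g$ is uniformly continuous.

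*Step 1: reduction to a fixed time.* The local limit theorem [20, Ch. VII] states that normalized sums of centered i.i.d. variables with unit variance and a bounded density have densities converging uniformly to $\varphi$. These densities are then uniformly bounded. It follows that $\mathbb P(\mathcal E)\sim2\varepsilon_n\varphi(z')$ and, for large $n$,
$$\ell_k:=\frac{\mathbb P(\mathcal E\mid\mathcal F_k)}{\mathbb P(\mathcal E)}\le C\sqrt{\frac n{n-k}}\qquad(k<n).$$
For fixed $t<1$, it also follows that
$$\ell_{\lfloor nt\rfloor}-\varphi_{1-t}(z'-X'_{\lfloor nt\rfloor})/\varphi(z')\to0,$$
uniformly over the sample space and over the SCMs.

Let $m_0=n-\lfloor nt\rfloor$ and $m_{j+1}=\lceil m_j/2\rceil$, stopping at $1$. Then
$$\mathbb E\big((X_{n-m_{j+1}}-X_{n-m_j})^2\mid\mathcal E\big)\le C\sqrt{\frac n{m_{j+1}}}\;\frac{m_j-m_{j+1}}n\le C\sqrt{\frac{m_{j+1}}n}.$$
Since $m_{j+1}\le\frac23m_j$, Minkowski's inequality gives
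$$\mathbb E\big((X_{n-1}-X_{\lfloor nt\rfloor})^2\mid\mathcal E\big)\le C\sqrt{1-t+1/n}.$$
For finite $\theta$, define the bounded continuous function $J_t(x',x)=\varphi_{1-t}(z'-x')\,g(x+\theta)/\varphi(z')$. We have shown that
$$\lim_{t\uparrow1}\ \limsup_{n\to\infty}\ \sup_{\mathcal M}\Big|\mathbb E\big(g(X_{n-1}+\theta)\mid\mathcal E\big)-\mathbb E\,J_t\big(X'_{\lfloor nt\rfloor},X_{\lfloor nt\rfloor}\big)\Big|=0.\tag{9}$$

*Step 2: upper bound.* There is nothing to prove if $\theta=\infty$. Otherwise, in both cases of the theorem and for every $\eta>0$,
$$\mathbb P\big(|X_n-X_{n-1}|>\theta+\eta\mid\mathcal E\big)\le\frac{\mathbb P(|\xi|>(\theta+\eta)\sqrt n)}{\mathbb P(\mathcal E)}\to0.\tag{10}$$

Take any sequence of SCMs. By Donsker's theorem the pair of rescaled walks is tight, so every subsequence has a further subsequence converging to some $(W,B)$. Independence of each increment from the joint past passes to the limit. Thus $W$ and $B$ are Brownian motions in their joint filtration.

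The density $L=\varphi_{1-t}(z'-W_t)/\varphi(z')$ obeys the envelope $H(u)=e^{z'^2/2}/\sqrt{1-u}$. By Lemma 1 and (5),
$$\mathbb E\big(L\,g(B_1+\theta)\big)\le\mathbb E\,g(Z+\theta).$$
Since $B_1-B_t$ is independent of $(W_t,B_t)$, the left side differs from $\mathbb EJ_t(W_t,B_t)$ by $o(1)$ as $t\uparrow1$. With (9) and (10), this gives $\limsup\overline Q_n\le\mathbb E\,g(Z+\theta)$.

*Step 3: lower bound.* Let each $U_k$ have the law of $\xi$, and use the mechanisms
$$X_k=X_{k-1}+\frac{U_k}{\sqrt n},\qquad X'_k=X'_{k-1}+\operatorname{sgn}(z'-X'_{k-1})\frac{U_k}{\sqrt n}.$$
They have the required observational law because $\xi$ is symmetric.

For fixed $t$, the pair $(X'_{\lfloor nt\rfloor},X_{\lfloor nt\rfloor})$ converges in law to the pair $(W_t,B_t)$ of (8). To see this, write
$$X_k=\sum_{j\le k}\operatorname{sgn}(z'-X'_{j-1})(X'_j-X'_{j-1}),$$
and freeze the signs on time blocks of length $1/r$. For fixed $r$, the frozen sums converge by Donsker's theorem. By orthogonality of the increments, the mean squared error of freezing is at most four times the average probability that a sign differs from its frozen value. This tends to zero as $n\to\infty$ and then $r\to\infty$, since $W$ is continuous and $W_u\ne z'$ almost surely for each $u>0$. The same estimate applies to the integral in (8).

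For the pair (8), $\mathbb EJ_t(W_t,B_t)$ is the limit of $\mathbb E(g(B_t+\theta)\mid|W_1-z'|\le\varepsilon)$ as $\varepsilon\downarrow0$. Estimate (4) with the envelope $2H$, together with Theorem 4, gives
$$\mathbb EJ_t(W_t,B_t)\to\mathbb E\,g(Z+\theta)\qquad\text{along }t=1-2^{-i}.$$
By (9), $\mathbb E(g(X_{n-1}+\theta)\mid\mathcal E)\to\mathbb E\,g(Z+\theta)$ for every finite $\theta$. With (10), this settles case 1, which includes case 2 with $\lambda=0$.

In case 2 with $\lambda>0$, change only the last mechanism. Let $U_n$ be uniform, put $w=\Phi\big(\sqrt n\,(z'+\varepsilon_n-X'_{n-1})\big)$, and set
$$X_n=X_{n-1}+\frac{\Phi^{-1}(U_n)}{\sqrt n},\qquad X'_n=X'_{n-1}+\frac{\Phi^{-1}\big((U_n+w)\bmod1\big)}{\sqrt n}.$$
The observational law is unchanged, and so is the conditional law of $X_{n-1}$ given $\mathcal E$. Almost surely, $\mathcal E=\{U_n\ge1-\pi\}$, where $\pi=\mathbb P(\mathcal E\mid\mathcal F_{n-1})\le\varepsilon_n\sqrt n$. Hence, on $\mathcal E$ and for large $n$,
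$$X_n-X_{n-1}\ge\frac{\Phi^{-1}(1-\varepsilon_n\sqrt n)}{\sqrt n}\longrightarrow\sqrt{2\lambda}.$$
Therefore $\liminf\overline Q_n\ge\mathbb E\,g(Z+\theta')$ for every $\theta'<\sqrt{2\lambda}$. Letting $\theta'\uparrow\sqrt{2\lambda}$ completes the proof. ∎
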